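# Limits to the Finitary Reconstruction of All Iterates of a Measure Preserving Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adams and Nobel showed that an ergodic transformation can be estimated in the weak topology from one trajectory, provided its invariant density lies between known positive bounds. This paper asks whether the correlations of the estimates can be made to converge uniformly over all iterates. For automorphisms of a known non-atomic measure, the obstruction is the Pinsker σ-algebra $\Pi$.

Given any scheme that is weakly consistent for Bernoulli automorphisms, we construct an automorphism with countable Lebesgue spectrum, prescribed entropy and nontrivial $\Pi$ for which the limiting error in the correlations of each continuous $f$ is almost surely at least $\operatorname{Var}E[f\mid\Pi]$. A single scheme has limiting error at most this quantity for every mixing automorphism. For K-automorphisms it therefore converges uniformly over all iterates, and its spectral measures converge in total variation. Uniform convergence becomes impossible, even for Bernoulli automorphisms, if the density is only known to lie in $[1/M,M]$ with $M>1$, or if typical trajectories are replaced by arbitrary reconstruction sequences.

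## 1 Introduction

Let $T$ be an ergodic transformation of a complete separable metric space $X$, preserving a Borel probability measure $\mu$. A finitary *reconstruction scheme* is a sequence of Borel maps $T_n:X^{n+1}\to X$. From observations $x_0,\dots,x_{n-1}$ it produces the estimate $\hat T_n=T_n(\,\cdot\,;x_0,\dots,x_{n-1})$. Call the scheme *weakly consistent for $T$* if, for almost every $x$, the estimates formed from $x_i=T^ix$ satisfy $\mu(\hat T_n^{-1}A\,\Delta\,T^{-1}A)\to0$ for every Borel set $A$.

Adams and Nobel [2] constructed a scheme that is weakly consistent whenever $\mu$ belongs to
$$\mathcal D(\mu_0,M)=\{\mu:\ 1/M\le d\mu/d\mu_0\le M\},$$
where the non-atomic measure $\mu_0$ and the constant $M$ are known. They compared their theorem with the work of Ornstein and Weiss [12], who obtained $\bar d$ convergence for Bernoulli processes and showed that it cannot be achieved for all K-processes.

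There is a wide gap between these two modes of convergence. Weak convergence controls each fixed power of $\hat T_n$. It gives no guarantee that the estimate, run for a long time, behaves statistically like $T$. This paper determines how much of such a guarantee can be added to the theorem of [2].

### 1.1 Statement of Principal Results

From now on $X=\{0,1\}^{\mathbb N}$ and $\lambda$ is fair coin measure. Up to a countable set, this is the unit interval with Lebesgue measure. An *automorphism* is an invertible transformation preserving $\lambda$, unless another measure is named. It is *Bernoulli* if it is isomorphic to an i.i.d. shift of finite or infinite entropy.

**Definition:** Borel maps $S_n$ converge to a $\mu$-preserving transformation $T$ in the *leash sense* if, for all Borel sets $A,A'$,
$$\sup_{k\ge0}\,\bigl|\mu(A'\cap S_n^{-k}A)-\mu(A'\cap T^{-k}A)\bigr|\to0 .$$
A scheme is *leash consistent for $T$* if its estimates converge in this sense along almost every trajectory.

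On mixing automorphisms this is convergence in the leash topology of Alpern [3] and Tikhonov [14]. Taking $k=1$, with $A'=T^{-1}A$ and then $A'=X$, shows that it implies weak convergence.

Let $\Pi$ be the Pinsker σ-algebra of an automorphism $T$, that is, its largest factor of entropy zero, and put $Pf=E[f\mid\Pi]$. Thus $T$ is a K-automorphism exactly when $Pf$ is constant for every $f$. With the inner product of complex $L_2(\lambda)$, define the error
$$e_n(f)=\sup_{k\ge0}\,\bigl|\langle f\circ\hat T_n^k,f\rangle-\langle f\circ T^k,f\rangle\bigr| .$$
The principal result is a lower bound for this error.

**Theorem 1** *Suppose that a scheme is weakly consistent for every Bernoulli automorphism, and let $0\le h_0\le\infty$. There is an automorphism $T$ with countable Lebesgue spectrum, entropy $h_0$ and nontrivial Pinsker σ-algebra such that, along almost every trajectory, there are $n_s,k_s\to\infty$ with*
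$$\langle f\circ\hat T_{n_s}^{k_s},g\rangle\to\langle Pf,Pg\rangle\tag{1}$$
*for all continuous $f,g$. Consequently*
$$\limsup_{n\to\infty} e_n(f)\ \ge\ \operatorname{Var}(Pf).\tag{2}$$
*If the estimates preserve $\lambda$, then (1) and (2) hold for all functions in $L_2$.*

To illustrate, take $h_0=0$, so that $P$ is the identity. Then $T$ is mixing and spectrally isomorphic to a Bernoulli shift, yet suitable high powers of its estimates converge to the identity. The theorem applies in particular to the scheme of [2]. It also shows that no scheme is leash consistent for all automorphisms with countable Lebesgue spectrum.

The bound (2) is best possible. Let $\sigma_f^S$ be the spectral measure of $f$ under an automorphism $S$. The norm of a measure is its total variation.

**Theorem 2** *There is a scheme whose estimates are automorphisms, such that for every ergodic automorphism $T$ the following hold along almost every trajectory.*

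*(a) $\hat T_n\to T$ weakly.*

*(b) $\limsup_n\|\sigma_f^{\hat T_n}-\sigma_f^T\|\le2\operatorname{Var}(Pf)$ for every $f\in L_2$.*

*(c) If $T$ is mixing, then $\limsup_n e_n(f)\le\operatorname{Var}(Pf)$ for every $f\in L_2$.*

*In particular, the scheme is leash consistent for every K-automorphism.*

For this scheme, the example of Theorem 1 gives equality in both (b) and (c), simultaneously for all $f$.

The proof of Theorem 2 also characterizes the K property. Say that automorphisms $S_n$ converge to $T$ *weakly and in entropy* if they converge weakly and $h(S_n,\pi)\to h(T,\pi)$ for every finite partition $\pi$.

**Theorem 3** *For an ergodic automorphism $T$ the following are equivalent.*

*(a) $T$ is a K-automorphism.*

*(b) Whenever $S_n\to T$ weakly and in entropy, $\|\sigma_f^{S_n}-\sigma_f^T\|\to0$ for all $f\in L_2$.*

*(c) Whenever $S_n\to T$ weakly and in entropy, $S_n\to T$ in the leash sense.*

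This parallels Ornstein's description of Bernoulli processes as those for which convergence in distribution and entropy forces $\bar d$ convergence [11].

The theorem of [2] has two features that Theorem 2 lacks: it allows an unknown density, and it applies to individual sequences. Theorems 4 and 5 show that neither feature can be retained, even for Bernoulli automorphisms.

The closest earlier positive result known to me is due to Hannan [8]. Under general conditions he proved that the sample autocovariances of an ergodic, purely nondeterministic process converge almost surely, uniformly in the lag. For one observable of a K-automorphism, Theorem 2(c) is a statement of that type. Theorem 2 adds norm convergence of spectral measures, sharp bounds when $\Pi$ is nontrivial, and estimates that are themselves transformations. Its proof uses the block estimates of [12] and a stable form of the martingale argument by which Rokhlin and Sinai [13] obtained Lebesgue spectrum on the orthogonal complement of $L_2(\Pi)$.

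Korda, Putinar and Mezić [9] recover spectral densities from a trajectory through two successive limits, in the sample size and in the number of moments. Colbrook, Mezić and Stepanenko [4] prove lower bounds for the computation of Koopman spectra as sets.

The idea of defeating an estimator by a stationary process that imitates a mixture of very different processes comes from Adams and Nobel [1]; see also Nobel [10] and Hanneke [7]. The difficulties here are to retain Lebesgue spectrum in the limit, and to deceive a scheme that sees the exact state of a deterministic system.

### 1.2 Summary

Section 2 collects preliminary results and a block construction. Theorem 1 is proved in Section 3, by a category argument in a space of automorphisms with absolutely continuous spectrum. Theorems 2 and 3 are proved in Section 4. Section 5 treats unknown densities and individual sequences.

## 2 Preliminaries

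Write $x|d$ for the first $d$ digits of $x$, and $\pi_d$ for the corresponding partition into cylinders. A *cylinder function* depends on finitely many digits. The *$d$-digit process* of $S$ is $(S^kx|d)_{k\in\mathbb Z}$. Let $\nu_n(S)$ be the law of $(x,Sx,\dots,S^{n-1}x)$ when $x$ has the given invariant law of $S$. Logarithms are natural, and Lebesgue measure on the circle is normalized.

The cross spectral measure $\sigma^S_{f,g}$ is defined by $\int e^{ik\theta}d\sigma^S_{f,g}=\langle f\circ S^k,g\rangle$. Its norm is at most $\|f\|\|g\|$, so
$$\|\sigma_f^S-\sigma_g^S\|\le\|f-g\|\,(\|f\|+\|g\|).\tag{3}$$

We use the following standard facts [5, 6, 11]. Here $\pi$ and $\xi$ are finite partitions, and $\pi_a^b(S)=\bigvee_{a\le t<b}S^{-t}\pi$.

**(F1)** Nontrivial mixing finite-state Markov shifts are Bernoulli. So are finite products and nontrivial factors of Bernoulli automorphisms, and automorphisms generated by an increasing sequence of Bernoulli factors. Bernoulli automorphisms are K and have countable Lebesgue spectrum.

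**(F2)** If $\mathcal G=\bigvee_{t\in\mathbb Z}S^{-t}\xi$, then Pinsker's formula gives
$$H\bigl(\pi_0^m(S)\mid\pi_m^\infty(S)\vee\mathcal G\bigr)=m\bigl(h(S,\pi\vee\xi)-h(S,\xi)\bigr).$$
The Pinsker σ-algebra $\Pi$ of $S$ contains $\bigcap_m\pi_m^\infty(S)$ and satisfies $H(\pi_0^m(S)\mid\Pi)\ge m\,h(S,\pi)$. The Pinsker σ-algebra of a product is the product of the Pinsker σ-algebras.

**(F3)** The function $h(\cdot,\pi)$ is weakly upper semicontinuous, and $|h(S,\pi)-h(S,\xi)|\le H(\pi\mid\xi)+H(\xi\mid\pi)$.

**(F4)** The weak topology on automorphisms has a complete metric $w$. Weak convergence $S_n\to S$ is equivalent to $\lambda(A'\cap S_n^{-1}A)\to\lambda(A'\cap S^{-1}A)$ for all cylinders $A,A'$.

### 2.1 Two Lemmas on Schemes

Estimates need not preserve any measure, so the convergence of their powers requires an argument.

**Lemma 1** *If $T$ preserves $\mu$ and Borel maps $S_n$ converge weakly to $T$, then $S_n^k\to T^k$ weakly for each $k\ge1$.*

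**Proof:** First, $\mu(E_n)\to0$ implies $\mu(S_n^{-1}E_n)\to0$. Otherwise there is a subsequence along which $\mu(S_n^{-1}E_n)\ge\epsilon>0$ and $\sum\mu(E_n)<\epsilon$. The union $E$ of these sets contradicts $\mu(S_n^{-1}E)\to\mu(E)$. The lemma follows by induction from
$$S_n^{-k-1}A\,\Delta\,T^{-k-1}A\ \subseteq\ S_n^{-1}(S_n^{-k}A\,\Delta\,T^{-k}A)\ \cup\ (S_n^{-1}T^{-k}A\,\Delta\,T^{-k-1}A).\qquad\Box$$

The next lemma deals with exact observations. Let $G$ be the compact group of bijections of $X$ that permute the cells of every $\pi_d$. Its elements preserve $\lambda$. For a Borel function $\Phi:X^n\to[0,1]$, define the Haar average
$$\bar\Phi(x_0,\dots,x_{n-1})=\int_G\Phi(\gamma x_0,\dots,\gamma x_{n-1})\,d\gamma .$$
Thus $\int\bar\Phi\,d\nu_n(S)$ is the mean of $\Phi$ along a trajectory of a random conjugate $\gamma S\gamma^{-1}$.

**Lemma 2** *The map $\nu\mapsto\int\bar\Phi\,d\nu$ is weakly continuous at every probability measure concentrated on $n$-tuples with distinct entries.*

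**Proof:** Given distinct points $x_t$, choose $d$ so that the words $x_t|d$ are distinct. Suppose $x_t'|d=x_t|d$ for every $t$. Define $\gamma_0(u)=u+x_t+x'_t$ on the cell of $\pi_d$ containing $x_t$, with digitwise addition modulo 2, and let $\gamma_0$ be the identity on the other cells. Then $\gamma_0\in G$ and $\gamma_0x_t=x_t'$ for all $t$. By invariance of Haar measure, $\bar\Phi$ takes the same value at the two tuples. Hence $\bar\Phi$ is locally constant at each tuple with distinct entries, and the portmanteau theorem applies. $\Box$

### 2.2 Block Processes

Let $\tau$ be an automorphism of a non-atomic standard probability space, and let $Z$ be a uniformly distributed $\{0,1\}^d$-valued function on that space. There is an isomorphism onto $(X,\lambda)$ taking $Z$ to $x|d$. The image of $\tau$ has $d$-digit process $(Z\circ\tau^k)$, and is said to *realize* this process.

Now let $W=W_0\cdots W_{\ell-1}$ be a random word, each letter of which is uniform on $\{0,1\}^d$. Concatenate independent copies of $W$, called blocks. After each block insert, with probability $1/2$, one independent uniform letter.

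The stationary version of this process is a function of a finite Markov chain, whose state is either an inserted letter or a block together with a position in it. The chain is irreducible and has cycles of lengths $\ell$ and $\ell+1$. The process is therefore realized by a Bernoulli automorphism, denoted $R[W]$.

Time zero occupies any given position of a block with probability $1/(\ell+\frac12)$. Given the locations of the blocks, their contents and the inserted letters are independent. It follows that for a $\pi_d$-measurable $f$ of mean zero, $\sigma_f^{R[W]}$ has density
$$\frac{E\bigl|\sum_{t<\ell}f(W_t)e^{-it\theta}\bigr|^2+\frac12\|f\|^2}{\ell+\frac12}.\tag{4}$$
If $\pi$ is coarser than $\pi_d$, and $\pi(W)$ is the letterwise image of $W$, then
$$\frac{H(\pi(W))}{\ell+\frac12}\ \le\ h(R[W],\pi)\ \le\ \frac{H(W)+d+1}{\ell}.\tag{5}$$
The first inequality follows by conditioning on the locations of the blocks. The last expression bounds the entropy of the chain.

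## 3 Proof of Theorem 1

Let $\mathcal L$ be the set of automorphisms $S$ such that $\sigma_f^S$ is absolutely continuous for every $f$ of mean zero. It contains the Bernoulli automorphisms. Its elements are mixing, and hence aperiodic. Choose cylinder functions $f_1,f_2,\dots$ dense in the unit ball of the mean zero subspace of $L_2$, and set
$$\rho(S,S')=w(S,S')+\sum_{j\ge1}2^{-j}\|\sigma_{f_j}^S-\sigma_{f_j}^{S'}\|.$$

The space $(\mathcal L,\rho)$ is complete. Indeed, a Cauchy sequence converges weakly to an automorphism $S$, and its spectral measures converge in norm to absolutely continuous measures. Comparing Fourier coefficients identifies these as the $\sigma_{f_j}^S$, so $S\in\mathcal L$ by (3).

By (3) and polarization, norm convergence of the spectral measures of all the $f_j$ implies norm convergence of all cross spectral measures, and thus weak convergence. Therefore the sets
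$$\{S'\in\mathcal L:\ \|\sigma_{f_j}^{S'}-\sigma_{f_j}^S\|<\epsilon\ \text{ for } j\le r\}\tag{6}$$
form a neighborhood base at $S$.

### 3.1 Repetition and Switching

The first step is to approximate the spectral measures of a given $S\in\mathcal L$ by averages over systems that are nearly periodic, with widely separated periods.

**Lemma 3** *Let $S\in\mathcal L$, $\epsilon>0$ and $d,k_0\ge1$. Let $\mathcal F$ be a finite set of $\pi_d$-measurable functions of mean zero. There are Bernoulli automorphisms $R_1,\dots,R_m$ and integers $p_1,\dots,p_m\ge k_0$ such that*

*(i) $\lambda\{x:R_j^{p_j}x|d\ne x|d\}<\epsilon$ and $h(R_j,\pi_d)<\epsilon$ for each $j$;*

*(ii) $\|m^{-1}\sum_j\sigma_f^{R_j}-\sigma_f^S\|<\epsilon$ for each $f\in\mathcal F$.*

**Proof:** Fix an integer $L>\max(1,3d/\epsilon)$ and put $p_j=k_0L^j$. For $p=p_j$, draw $x$ from $\lambda$, and let $W$ consist of $L$ repetitions of the single word
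$$(x|d)\,(Sx|d)\cdots(S^{p-1}x|d).$$
Set $R_j=R[W]$. Times $0$ and $p$ lie in the same block with probability $(L-1)p/(Lp+\frac12)\ge1-2/L$. Also $H(W)\le pd$, so $h(R_j,\pi_d)\le3d/L$ by (5). This proves (i).

Let $\varphi$ be the density of $\sigma_f^S$, and let $F_n(\theta)=n^{-1}|\sum_{t<n}e^{it\theta}|^2$ be the Fejér kernel. By (4), the density of $\sigma_f^{R_j}$ is
$$\varphi_j(\theta)=\frac{Lp_j\,(F_{p_j}*\varphi)(\theta)\,F_L(p_j\theta)+\frac12\|f\|^2}{Lp_j+\frac12}.$$
Since $0\le F_L\le L$ and $F_p*\varphi\to\varphi$ in $L_1$,
$$\int|\varphi_j(\theta)-\varphi(\theta)F_L(p_j\theta)|\,d\theta\to0\quad\text{as }j\to\infty.\tag{7}$$

The frequencies of $F_L(p_j\theta)-1$ have absolute values in $[p_j,p_{j+1})$, so these functions are orthogonal. Each has squared $L_2$ norm at most $L$. The average $a_m$ of the first $m$ of them therefore satisfies $|a_m|\le L$ and $\|a_m\|_2^2\le L/m$. Dominated convergence gives $\int\varphi|a_m|\to0$. Together with (7), this shows that $m^{-1}\sum_{j\le m}\varphi_j\to\varphi$ in $L_1$. Hence (ii) holds for large $m$. $\Box$

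The second step replaces such an average by a single automorphism.

**Lemma 4** *Given Bernoulli automorphisms $R_1,\dots,R_m$, there are Bernoulli automorphisms $S_q$ such that, as $q\to\infty$,*

*(i) $\nu_n(S_q)\to m^{-1}\sum_j\nu_n(R_j)$ weakly for each $n$;*

*(ii) $\sigma_f^{S_q}\to m^{-1}\sum_j\sigma_f^{R_j}$ in norm for each cylinder function $f$ of mean zero;*

*(iii) $\limsup_q h(S_q,\pi_d)\le\max_jh(R_j,\pi_d)$ for each $d$.*

**Proof:** Let $(J_k)$ be the stationary chain on $\{1,\dots,m\}$ which at each step is redrawn uniformly with probability $1/q$, and is otherwise unchanged. Let $u_1,\dots,u_m$ have law $\lambda$ and be independent of each other and of the chain. Put
$$Z_k=R_{J_k}^k\,u_{J_k}.$$
This is a stationary process with marginal $\lambda$, defined on the product of the $R_j$ and the Markov shift. By (F1), the process $(Z_k|q)$ is realized by a Bernoulli automorphism $S_q$.

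With probability at least $1-n/q$ the chain is not redrawn in its first $n$ steps. This gives (i).

Put $r=1-1/q$, and take $q$ so large that $f$ is $\pi_q$-measurable. By independence and the vanishing of $\int f\,d\lambda$,
$$\langle f\circ S_q^k,f\rangle=\Bigl(\frac{r^{|k|}}m+\frac{1-r^{|k|}}{m^2}\Bigr)\sum_j\langle f\circ R_j^k,f\rangle .$$
Multiplying Fourier coefficients by $r^{|k|}$ amounts to convolution with the Poisson kernel, which is an approximate identity on $L_1$. This gives (ii).

Finally, (i) and the entropy bound for a mixture imply
$$\limsup_q h(S_q,\pi_d)\le\frac1n\Bigl(\log m+\max_jH\Bigl(\bigvee_{t<n}R_j^{-t}\pi_d\Bigr)\Bigr).$$
Letting $n\to\infty$ gives (iii). $\Box$

### 3.2 The Example

If $h_0>0$, let $Y$ be a second copy of $X$, and let $B$ be a Bernoulli automorphism of $Y$ with entropy $h_0$. Identify the space on which the scheme operates with $X\times Y$ by separating odd and even digits. If $h_0=0$, let $Y$ be a point and $B$ the identity. Let $Q$ denote integration over the coordinate in $Y$.

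Let $\mathcal C_s$ consist of the indicators of the cells determined by the first $s$ digits of each coordinate. Call a Borel map $V$ of $X\times Y$ *$s$-rigid* if, for some $k\ge s$,
$$\sum_{f,g\in\mathcal C_s}\bigl|\langle f\circ V^k,g\rangle-\langle Qf,Qg\rangle\bigr|<1/s.\tag{8}$$
Let $\Phi_{n,s}(x_0,\dots,x_{n-1})$ be the measure of the set of $y$ for which the estimate formed from $(x_t,B^ty)_{t<n}$ is $s$-rigid. This function is Borel by Fubini's theorem. Put
$$\Psi_{n,s}(S)=\int\bar\Phi_{n,s}\,d\nu_n(S).$$
This is the probability that the $n$th estimate of $\gamma S\gamma^{-1}\times B$ is $s$-rigid, when both $\gamma$ and the initial point are random.

Let $\mathcal U_s$ be the set of $S\in\mathcal L$ with the following three properties.

(U1) $\Psi_{n,s}(S)>1-2^{-s}$ for some $n\ge s$.

(U2) $h(S,\pi_s)<1/s$.

(U3) There are functions $g_1,\dots,g_s\in L_2$ of mean zero such that the matrix of densities of the measures $\sigma^S_{g_a,g_b}$ is nonsingular on a set of measure greater than $1-1/s$.

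**Claim 1:** $\mathcal U_s$ is open.

**Proof:** Convergence in $\mathcal L$ implies weak convergence of each $\nu_n$. As elements of $\mathcal L$ are aperiodic, Lemma 2 shows that $\Psi_{n,s}$ is continuous. Thus (U1) is an open condition, and (U2) is open by (F3). Along a convergent sequence in $\mathcal L$, the entries of the matrix in (U3) converge in $L_1$, so its determinant converges in measure. Hence (U3) is open. $\Box$

**Claim 2:** $\mathcal U_s$ is dense.

**Proof:** Consider a neighborhood (6), with $\epsilon<1/(4s)$. Choose $d\ge s$ so that $f_1,\dots,f_r$ are $\pi_d$-measurable. If $h_0>0$, choose $k_0\ge s$ so that
$$\sum_{C,C'\in\pi_s}|\lambda(C'\cap B^{-k}C)-\lambda(C)\lambda(C')|<\frac1{2s}\qquad\text{for }k\ge k_0.$$
If $h_0=0$, take $k_0=s$. Apply Lemma 3 with $\mathcal F=\{f_1,\dots,f_r\}$, and then apply Lemma 4. For large $q$, the automorphism $S_q$ lies in the given neighborhood and satisfies (U2). It satisfies (U3) because it has countable Lebesgue spectrum.

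For any $\gamma\in G$, the map $\gamma R_j^{p_j}\gamma^{-1}$ changes the first $d$ digits only on a set of measure less than $\epsilon$. Hence, for $V=\gamma R_j\gamma^{-1}\times B$ and $k=p_j$, the sum in (8) is at most $2\epsilon+1/(2s)<1/s$.

This $V$ is Bernoulli. By weak consistency and Lemma 1, its estimates are almost surely $s$-rigid for all large $n$. Bounded convergence gives $\Psi_{n,s}(R_j)\to1$ for each $j$. Fix $n\ge s$ such that all these values exceed $1-2^{-s}$. By Lemmas 2 and 4,
$$\lim_{q\to\infty}\Psi_{n,s}(S_q)=\frac1m\sum_j\Psi_{n,s}(R_j)>1-2^{-s}.$$
Thus (U1) also holds for large $q$. $\Box$

By Baire's theorem there is an $S\in\bigcap_s\mathcal U_s$. It has entropy zero by (U2). Its spectral multiplicity is almost everywhere at least the rank of any matrix of cross spectral densities, and so is almost everywhere infinite by (U3). Since $S\in\mathcal L$, it has countable Lebesgue spectrum.

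Let $n_s$ be given by (U1). By the Borel–Cantelli lemma and Fubini's theorem, there is a $\gamma\in G$ such that, along almost every trajectory of
$$T=\gamma S\gamma^{-1}\times B,$$
the estimate $\hat T_{n_s}$ is $s$-rigid for all large $s$. This $T$ has countable Lebesgue spectrum and entropy $h_0$. By (F2), its Pinsker σ-algebra is that of the first coordinate, so $P=Q$.

Let $k_s$ be a lag for which $\hat T_{n_s}$ satisfies (8). Then (1) holds for cylinder functions. It extends to continuous functions by uniform approximation, and to $L_2$ when the estimates preserve $\lambda$. As $T$ is mixing, $\langle f\circ T^{k_s},f\rangle\to|\int f\,d\lambda|^2$, and (2) follows. $\Box$

**Remark:** If the estimates are automorphisms, then also
$$\limsup_n\|\sigma_f^{\hat T_n}-\sigma_f^T\|\ge2\operatorname{Var}(Pf).$$
To see this, we may assume that $f$ has mean zero and $v=Pf\ne0$. Write $V_s=\hat T_{n_s}$ and $D_s=\{\theta:|e^{ik_s\theta}-1|<\delta\}$. By (1), $\|v\circ V_s^{k_s}-v\|\to0$, so the mass of $\sigma_v^{V_s}$ outside $D_s$ tends to zero. The Cauchy–Schwarz inequality gives
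$$\sigma_f^{V_s}(D_s)\,\|v\|^2\ \ge\ |\sigma_{f,v}^{V_s}(D_s)|^2\ \to\ |\langle f,v\rangle|^2=\|v\|^4.$$
On the other hand, $D_s$ has Lebesgue measure at most $\delta$, so $\sup_s\sigma_f^T(D_s)\to0$ as $\delta\to0$. The two spectral measures of $f$ have the same total mass, and the assertion follows.

## 4 Convergence in Entropy

### 4.1 Reduction to the Pinsker Factor

Under convergence in entropy, the spectral error for $f$ is asymptotically the spectral error for $Pf$.

**Proposition 1** *If automorphisms $S_n$ converge to $T$ weakly and in entropy, then for every $f\in L_2$,*
$$\bigl\|(\sigma_f^{S_n}-\sigma_f^T)-(\sigma_{Pf}^{S_n}-\sigma_{Pf}^T)\bigr\|\to0.\tag{9}$$

**Proof:** By (3) we may assume that $f$ is measurable with respect to a finite partition $\pi$. Let $\xi$ be any finite $\Pi$-measurable partition, and define
$$\mathcal G_n=\bigvee_{t\in\mathbb Z}S_n^{-t}\xi,\qquad\mathcal F_{n,m}=\pi_m^\infty(S_n)\vee\mathcal G_n,\qquad\mathcal F_m=\pi_m^\infty(T).$$

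**Claim:** For each $m\ge1$, $E[f\mid\mathcal F_{n,m}]\to E[f\mid\mathcal F_m]$ in $L_2$.

**Proof:** Since $h(S_n,\xi)\to0$, fact (F2) gives
$$\liminf_nH(\pi_0^m(S_n)\mid\mathcal F_{n,m})\ \ge\ m\,h(T,\pi)=H(\pi_0^m(T)\mid\mathcal F_m).\tag{10}$$
For $L>m$ put
$$\eta_L=H(\pi_0^m(T)\mid\pi_m^L(T))-H(\pi_0^m(T)\mid\mathcal F_m),$$
so that $\eta_L\to0$. If $\alpha$ is a finite partition refining $\pi$, and $\mathcal A\subseteq\mathcal A'$ are σ-algebras, then Pinsker's inequality applied to the conditional laws of $\alpha$ yields
$$\|E[f\mid\mathcal A']-E[f\mid\mathcal A]\|^2\le2\|f\|_\infty^2\bigl(H(\alpha\mid\mathcal A)-H(\alpha\mid\mathcal A')\bigr).$$
Take $\alpha=\pi_0^m(S_n)$, $\mathcal A=\pi_m^L(S_n)$ and $\mathcal A'=\mathcal F_{n,m}$. By weak convergence, the cells of these finite partitions converge to the corresponding cells for $T$. Hence $H(\alpha\mid\mathcal A)$ and $E[f\mid\mathcal A]$ converge to their counterparts for $T$. With (10), this gives
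$$\limsup_n\|E[f\mid\mathcal F_{n,m}]-E[f\mid\pi_m^L(T)]\|^2\le2\|f\|_\infty^2\,\eta_L .$$
Let $L\to\infty$ and apply the martingale convergence theorem. $\Box$

Fix $m$, and put $u_n=f-E[f\mid\mathcal F_{n,m}]$ and $u=f-E[f\mid\mathcal F_m]$. For $k\ge m$ the function $u_n\circ S_n^k$ is $\mathcal F_{n,m}$-measurable, and hence orthogonal to $u_n$. Thus the density of $\sigma_{u_n}^{S_n}$ is a trigonometric polynomial of degree less than $m$. The same is true of $\sigma_u^T$. Their coefficients converge by the claim and weak convergence, so
$$\|\sigma_{u_n}^{S_n}-\sigma_u^T\|\to0.\tag{11}$$

Applied to the constant sequence $T,T,\dots$, the claim shows that $u$ is orthogonal to every $\xi$-measurable function. Since $\xi$ was arbitrary, $Pu=0$. As $m\to\infty$, the functions $E[f\mid\mathcal F_m]$ converge to a limit that is $\Pi$-measurable by (F2). The limit is therefore $Pf$, and $u\to f-Pf$.

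Now let $v$ be $\xi$-measurable. Each $v\circ S_n^k$ is $\mathcal G_n$-measurable and so orthogonal to $u_n$. Each $v\circ T^k$ is $\Pi$-measurable and so orthogonal to $u$. Therefore
$$\sigma_{u_n+v}^{S_n}=\sigma_{u_n}^{S_n}+\sigma_v^{S_n},\qquad\sigma_{u+v}^T=\sigma_u^T+\sigma_v^T.$$
By (11), (3) and $u_n\to u$, relation (9) holds with the pair $(u+v,v)$ in place of $(f,Pf)$. Suitable choices of $m$, $\xi$ and $v$ bring the first pair arbitrarily close to the second in $L_2$. Another application of (3) completes the proof. $\Box$

### 4.2 The Reconstruction Scheme

For $n\ge2$ let $N=2^D$ be the largest power of two not exceeding $n$, and let $\ell$ be the largest power of two not exceeding $\sqrt D$. Order $x_0,\dots,x_{N-1}$ lexicographically, breaking ties by index. Let $C_t$ be the cell of $\pi_D$ whose lexicographic rank equals the rank of $x_t$.

Cut $C_0\cdots C_{N-1}$ into $N/\ell$ consecutive words of length $\ell$. Concatenate independent uniform draws from these words, with a uniform random phase. Each cell occurs exactly once among the $C_t$, so the result is an irreducible Markov chain with uniform stationary law. Its path space is non-atomic because $N/\ell\ge2$.

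**Definition:** The estimate $\hat T_n$ is an automorphism realizing this chain, and $\hat T_1$ is the identity.

Only finitely many chains occur for each $n$. Fixing a Borel realization of each makes the scheme Borel.

**Proposition 2** *For every ergodic automorphism $T$, the estimates $\hat T_n$ converge to $T$ weakly and in entropy along almost every trajectory.*

**Proof:** Fix $d$. By the ergodic theorem, each word of $\{0,1\}^d$ occurs $2^{-d}N+o(N)$ times among the $x_t|d$. It occurs exactly $2^{-d}N$ times among the prefixes of the $C_t$. Comparing the sorted lists shows that $x_t$ and $C_t$ lie in the same cell of $\pi_d$ for all but $o(N)$ indices.

Consequently, for $A,A'\in\pi_d$, the number $\lambda(A'\cap\hat T_n^{-1}A)$ is within $1/\ell+o(1)$ of the frequency of indices with $x_t\in A'$ and $x_{t+1}\in A$. Weak convergence follows from the ergodic theorem and (F4).

Next let $\pi$ be coarser than $\pi_d$, with $a$ cells. Let $y$ and $\tilde y$ be the strings of $\pi$-cells containing the $x_t$ and the $C_t$, respectively. They differ in $o(N)$ places. For a string $z$ of length $N$, let $H_\ell(z)$ be the entropy of the empirical distribution of its $N/\ell$ consecutive words. Conditioning on the phase gives
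$$h(\hat T_n,\pi)\ge H_\ell(\tilde y)/\ell .$$

Suppose $0\le c<c'<c''<h(T,\pi)$. There are at most $(N+1)^{a^\ell}=e^{o(N)}$ empirical distributions of words, and one of entropy $H$ arises from at most $e^{HN/\ell}$ strings. Thus at most $e^{Nc+o(N)}$ strings have $H_\ell(z)\le\ell c$. For sufficiently small $\delta>0$ and large $N$, the set $V_N$ of strings within Hamming distance $\delta N$ of one of these has at most $e^{Nc'}$ elements.

The strings in $V_N$ whose probability under the process $(T,\pi)$ is at most $e^{-Nc''}$ have total probability at most $e^{-N(c''-c')}$. By the Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem, almost surely $y\notin V_N$ for large $N$. Hence eventually $H_\ell(\tilde y)>\ell c$. It follows that
$$\liminf_nh(\hat T_n,\pi)\ge h(T,\pi)$$
almost surely, an inequality that is trivial when the right side is zero. Upper semicontinuity gives convergence. Only countably many partitions $\pi$ have been considered, and (F3) extends the convergence from these to all finite partitions. $\Box$

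### 4.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2:** Part (a) is contained in Proposition 2. Put $v=Pf-\int f\,d\lambda$. Constants contribute equally to the spectral measures of all automorphisms, so Proposition 1 gives
$$\|\sigma_f^{\hat T_n}-\sigma_f^T\|=\|\sigma_v^{\hat T_n}-\sigma_v^T\|+o(1),\qquad e_n(f)=e_n(v)+o(1).$$
Both spectral measures of $v$ have mass $\|v\|^2=\operatorname{Var}(Pf)$, which proves (b). Weak convergence controls any finite set of lags, so for every $k_0$,
$$\limsup_ne_n(v)\le\|v\|^2+\sup_{k>k_0}|\langle v\circ T^k,v\rangle| .$$
If $T$ is mixing, the last term tends to zero as $k_0\to\infty$. This proves (c). For a K-automorphism $v=0$, and leash consistency follows by polarization. $\Box$

**Proof of Theorem 3:** Proposition 1 shows that (a) implies (b), and polarization shows that (b) implies (c).

Assume (c). For $p\ge2$, draw $(u_1,\dots,u_p)$ from the relatively independent self-joining of $T$ over $\Pi$. Let $W$ be the concatenation of the $p$ words
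$$(u_j|p)\,(Tu_j|p)\cdots(T^{p-1}u_j|p),\qquad1\le j\le p,$$
and put $S_p=R[W]$. Times $0$ and $1$ lie in one of these words with probability at least $1-2/p$, so $S_p\to T$ weakly. If $\pi$ is coarser than $\pi_p$, conditional independence and (F2) give
$$H(\pi(W))\ge p\,H(\pi_0^p(T)\mid\Pi)\ge p^2h(T,\pi).$$
By (5) and (F3), the convergence also holds in entropy. Thus $T$ is a leash limit of mixing automorphisms, and is itself mixing.

With probability at least $1-2/p$, times $0$ and $p$ occupy corresponding positions in successive words of the same block. Hence, for every cylinder $A$,
$$\lambda(A\cap S_p^{-p}A)\to\|P1_A\|^2 .$$
By (c) and the mixing of $T$, the limit is also $\lambda(A)^2$. Therefore $P1_A$ is constant for every cylinder $A$, and $\Pi$ is trivial. $\Box$

## 5 Two Counterexamples

### 5.1 Unknown Densities

Theorem 2 corresponds to $M=1$ in [2]. It does not extend to any larger value of $M$.

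**Theorem 4** *Let $M>1$. Suppose that a scheme is weakly consistent for every Bernoulli automorphism of $(X,\mu)$, for every probability measure $\mu\in\mathcal D(\lambda,M)$. Then there is a Bernoulli automorphism of $(X,\lambda)$ for which leash convergence fails along almost every trajectory.*

**Proof:** Put $c=1-1/M$ and $A=\{x:x|1=0\}$. Call a map $V$ *biased* if $|\lambda(V^{-k}A)-\frac12|>c/4$ for some $k$. Every element of $G$ fixes $A$ or exchanges it with its complement, so bias is preserved under conjugation by $G$. Let $\Phi_n$ be the indicator of the observations whose $n$th estimate is biased.

**Claim:** Given a Bernoulli automorphism $S$ and $d,s\ge1$, there are $n\ge s$ and a Bernoulli automorphism $S'$, with the same $d$-digit process as $S$, such that
$$\int\bar\Phi_n\,d\nu_n(S')>1-2^{-s}.\tag{12}$$

**Proof:** Let $\mu_+$ have density $1+c$ where digit $d+1$ is zero, and $1-c$ elsewhere. Put $\mu_-=2\lambda-\mu_+$. These measures and their images under $G$ lie in $\mathcal D(\lambda,M)$, and they agree with $\lambda$ on $\pi_d$.

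By mixing, choose $k$ so that $\lambda(C\cap S^{-k}A)<\frac{1+c}2\lambda(C)$ for every $C\in\pi_d$. Then there are isomorphisms $\psi_\pm:(X,\lambda)\to(X,\mu_\pm)$ that preserve each cell of $\pi_d$ and carry $S^{-k}A$ into the set where $\mu_\pm$ has density $1+c$. The Bernoulli automorphisms $R_\pm=\psi_\pm S\psi_\pm^{-1}$ of $(X,\mu_\pm)$ are biased, since
$$\lambda(R_\pm^{-k}A)=\frac1{2(1+c)}<\frac12-\frac c4 .$$
Weak consistency for their conjugates, Lemma 1 and bounded convergence give $\int\bar\Phi_n\,d\nu_n(R_\pm)\to1$. Fix $n\ge s$ such that both integrals exceed $1-2^{-s}$.

Let $(J_t)$ be the chain of Lemma 4 on the states $\{+,-\}$, and let $x$ be an independent point with law $\lambda$. The stationary process $Z_t=\psi_{J_t}(S^tx)$ has marginal $(\mu_++\mu_-)/2=\lambda$. Realize $(Z_t|q)$ by a Bernoulli automorphism $S'$. For $q\ge d$ it has the same $d$-digit process as $S$. As $q\to\infty$, the law $\nu_n(S')$ converges to the average of $\nu_n(R_+)$ and $\nu_n(R_-)$. Lemma 2 gives (12) for large $q$. $\Box$

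By (F4) and Lemma 2 there is a $d'>d$ such that every automorphism with the same $d'$-digit process as $S'$ satisfies (12) and lies within $w$-distance $2^{-s}$ of $S'$. Apply the claim again to $S'$, $d'$ and $s+1$, and continue.

This produces a $w$-Cauchy sequence of Bernoulli automorphisms $S_s$, together with integers $d_s,n_s\to\infty$. The limit $T$ has the same $d_s$-digit process as $S_s$ for each $s$. Hence $T$ is Bernoulli by (F1), and it satisfies (12) for every pair $(n_s,s)$.

By the Borel–Cantelli lemma and Fubini's theorem, some conjugate $\gamma T\gamma^{-1}$ has infinitely many biased estimates along almost every trajectory. Since this conjugate preserves $\lambda$, leash convergence fails for the sets $A$ and $A'=X$. $\Box$

### 5.2 Reconstruction Sequences

Following [2], a sequence $(x_t)$ is a *reconstruction sequence* for an automorphism $T$ if the frequency of indices with $x_t\in U$ and $x_{t+1}\in V$ converges to $\lambda(U\cap T^{-1}V)$ whenever $U$ and $V$ are Borel sets with null boundaries. By the portmanteau theorem it suffices to check cylinders.

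**Theorem 5** *Suppose that the estimates of a scheme converge weakly to $R$ along every reconstruction sequence for $R$, for every Bernoulli automorphism $R$. Then every mixing automorphism $T$ has a reconstruction sequence along which leash convergence fails.*

**Proof:** Let $R_s=R[W]$, where $W$ consists of $s$ repetitions of the word $(x|s)(Tx|s)\cdots(T^{s-1}x|s)$. As in the preceding sections,
$$R_s\to T\ \text{ weakly},\qquad\lambda\{x:R_s^sx|s\ne x|s\}\le2/s .$$
Choose a trajectory $\mathbf z_s$ of $R_s$ that is a reconstruction sequence. Choose $N_s$ so that, in every initial segment of $\mathbf z_s$ of length at least $N_s$, the empirical law of successive pairs of $s$-digit prefixes is within $1/s$ of its limit in norm.

Construct a sequence in stages, beginning with $n_0=0$. Suppose its first $n_{s-1}$ terms have been chosen. Following them by all of $\mathbf z_s$ would give a reconstruction sequence for $R_s$. By Lemma 1 we may therefore append an initial segment of $\mathbf z_s$, reaching a total length
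$$n_s\ge s\,(n_{s-1}+N_s+N_{s+1}),$$
at which
$$\lambda\{x:\hat T_{n_s}^s\,x|s\ne x|s\}\le3/s .\tag{13}$$

Consider the first $n$ terms of the resulting sequence, where $n_s\le n\le n_{s+1}$. The initial $n_{s-1}$ terms form a fraction at most $1/s$ of them. The segment taken from $\mathbf z_s$ has length at least $N_s$. The segment taken from $\mathbf z_{s+1}$ either has length at least $N_{s+1}$ or forms a fraction at most $1/s$. Since $R_s\to T$, the pair frequencies of cylinders converge to those of $T$. Thus we have a reconstruction sequence for $T$.

For $A=\{x:x|1=0\}$, inequality (13) gives $\lambda(A\cap\hat T_{n_s}^{-s}A)\to1/2$. Mixing gives $\lambda(A\cap T^{-s}A)\to1/4$, so leash convergence fails. $\Box$
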